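# The Exact Learning Rate Threshold for Quasi-Hyperbolic Momentum using Increasing Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-hyperbolic momentum (QHM) includes stochastic gradient descent, the heavy-ball method, and Nesterov's method. Imaizumi and Iiduka showed that, on an $L$-smooth nonconvex function, an increasing batch size lets QHM converge without learning rate decay. Their theorem requires bounded gradients, summable momentum weights, and learning rates below $2/L$. We remove the first two requirements and replace the third by the best possible one. For momentum weights $(\beta,\gamma)$, we identify a threshold $\Lambda(\beta,\gamma)\in[2,4]$. Below $\Lambda/L$, mini-batch QHM with an exponentially increasing batch size has rate $\mathcal O(1/K)$, and the gradient at the last iterate tends to zero almost surely and in mean square. Above $\Lambda/L$, QHM can fail even with exact gradients. For $\gamma\le\max\{1/2,\beta\}$, which includes Nesterov's method, $\Lambda=\min\{4,\,2(1+\beta)/(1+\beta-2\gamma\beta)\}$. For the heavy-ball method with $\beta=0.9$, $\Lambda=3.99376\ldots$, almost twice the classical bound.

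**Keywords:** nonconvex optimization; momentum; batch size; learning rate threshold; last-iterate convergence

## 1. Introduction

Momentum is usually added to stochastic gradient descent (SGD) in the form of Polyak's heavy ball or Nesterov's extrapolation. QHM (Ma and Yarats, 2019) describes both with a learning rate $\alpha_k$ and two weights $\beta_k,\gamma_k$. It is SGD when $\gamma_k=0$, the normalized stochastic heavy ball (NSHB) when $\gamma_k=1$, and the stochastic Nesterov method (SNAG) when the parameters are constant and $\gamma=\beta$. Gitman et al. (2019) found its stability region on convex quadratics. We determine the corresponding region for smooth nonconvex functions.

The starting point is the main theorem of Imaizumi and Iiduka (2025). Assuming $\|\nabla f_i\|\le G$ and $\sup_k\alpha_k<2/L$, it bounds $\min_{k<K}\mathbb E\|\nabla f(x_k)\|^2$ by the two usual SGD terms and a multiple of $G^2\sum_k\gamma_k\beta_k/\sum_k\alpha_k$. The last term does not vanish for constant momentum. Its asymptotic conclusion, $\liminf_k\mathbb E\|\nabla f(x_k)\|=0$, assumes $\sum_k\gamma_k\beta_k<\infty$. Their second theorem permits constant momentum, but it needs a decaying learning rate and gives $\mathcal O(\log K/\sqrt K)$.

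Several analyses avoid bounded gradients. Liu et al. (2020) treat NSHB with $\alpha=\mathcal O((1-\beta)/L)$. Kondo and Iiduka (2026) allow increasing batch sizes and nonincreasing learning rates below $(1+\beta)/L$, with a noise term linear in $\alpha_k$. Wang and Yurtsever (2026) give nonconvex rates for a constant-parameter family containing QHM. Almost sure results for vanishing learning rates appear in Liu and Yuan (2022), Jin et al. (2025), and Vidyasagar (2025). With exact gradients, the classical nonconvex heavy-ball condition is $\alpha<2/L$ in the present normalization (Zavriev and Kostyuk, 1993). For Nesterov's method with step size $(1-\beta)\alpha=1/L$, the argument of Wen et al. (2017) allows $\beta<1/\sqrt2$. To our knowledge, the exact nonconvex range has not been determined before.

Exact results are available for deterministic, strongly convex problems. Goujaud et al. (2025) constructed heavy-ball cycles on roots of unity. Pasechnyuk-Vilensky and Takáč (2026) characterized heavy-ball convergence on that class by a linear feasibility problem over mixtures of rotating sequences. Their work is the closest to ours in method. The feasibility formulation, the separation argument, and the use of an extra coordinate to start from zero momentum all appear there. The dual certificates are multipliers of Zames–Falb type (see Lessard et al., 2016). In our setting, there is no minimizer toward which the iterates contract, and we must also handle noise and varying parameters.

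### 1.1 Contribution

- We prove non-asymptotic and asymptotic convergence of mini-batch QHM below a threshold $\Lambda(\beta,\gamma)/L$, and non-convergence above it (Theorems 1 and 2).

Neither bounded gradients nor decaying momentum is needed. The schedules may be any sequences of bounded variation in a compact part of this region.

- We evaluate the threshold (Proposition 3).

It exceeds $2$ whenever $\gamma\beta>0$. For Nesterov's method with its usual step size $\eta=(1-\beta)\alpha$, the sharp condition is
$$\eta L<\min\Big\{4(1-\beta),\ \frac{2(1+\beta)}{1+2\beta}\Big\}.$$
In particular, the critical momentum for $\eta=1/L$ is $3/4$.

- Below $2/L$, we give a bound with explicit constants for arbitrary schedules (Theorem 4).

It covers every schedule in the main theorem of Imaizumi and Iiduka, without bounded gradients. It also strengthens their $\liminf$ to an almost sure and mean-square limit.

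## 2. Preliminaries

### 2.1 Notation

We minimize $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $u_+=\max\{u,0\}$ and identify $\mathbb C$ with $\mathbb R^2$. The symbol $\mathbb E_k$ denotes expectation conditioned on all samples drawn before step $k$.

### 2.2 Conditions and Algorithm

- **(C1)** $f$ is $L$-smooth and $f\ge f_\star$ for some $f_\star\in\mathbb R$.
- **(C2)** A sampled gradient is unbiased and has variance at most $\sigma^2$.
- **(C3)** $\hat g_k$ is the average of $b_k$ fresh, independent sampled gradients at $x_k$.

With $g_k=\nabla f(x_k)$, we therefore have $\mathbb E_k\hat g_k=g_k$ and $\mathbb E_k\|\hat g_k-g_k\|^2\le\sigma^2/b_k$.

**Algorithm 1 (Mini-batch QHM).** Given $x_0$ and $d_{-1}=0$, repeat
$$d_k=(1-\beta_k)\hat g_k+\beta_kd_{k-1},\qquad m_k=(1-\gamma_k)\hat g_k+\gamma_kd_k,\qquad x_{k+1}=x_k-\alpha_km_k.$$

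The schedules $\alpha_k\ge0$, $\beta_k\in[0,1)$, $\gamma_k\in[0,1]$, and $b_k\in\mathbb N$ are deterministic, with $\alpha_0>0$. A finite schedule is continued by its last value. Put
$$\Delta=f(x_0)-f_\star,\qquad \underline b=\min_kb_k,\qquad A_K=\frac1{\sum_{k<K}\alpha_k},\qquad B_K=A_K\sum_{k<K}\frac{\alpha_k^2}{b_k}.$$

### 2.3 Schedulers

Our examples are taken from Imaizumi and Iiduka (2025). Parameters are constant during epoch $m$, which has $T_m=\lceil n/b'_m\rceil$ steps.

- [Constant BS] $b'_m=b$.
- [Exponential BS] $b'_m=b_0\delta^{\lfloor m/E\rfloor}$, rounded up, with $\delta>1$ and $E\in\mathbb N$.
- [Constant LR] $\alpha'_m=\alpha_{\max}$.
- [Cosine LR] $\alpha'_m=\alpha_{\min}+\frac12(\alpha_{\max}-\alpha_{\min})(1+\cos\frac{m\pi}{M-1})$.
- [Polynomial LR] $\alpha'_m=\alpha_{\min}+(\alpha_{\max}-\alpha_{\min})(1-m/M)^P$, with $P>0$.
- [Constant Momentum] $(\beta'_m,\gamma'_m)=(\beta,\gamma)$.
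- [Step Decay Momentum] Each weight is multiplied by a fixed factor in $(0,1)$ every $E$ epochs.

The cosine and polynomial schedules run for $M\ge2$ epochs, so that $K=\sum_{m<M}T_m$.

### 2.4 Learning Rate Threshold

For $\beta\in[0,1)$ and $\gamma\in[0,1]$, let
$$\kappa=\frac{1+\beta}{1-\beta},\qquad \mu=\gamma+(1-\gamma)\kappa=\frac{1+\beta-2\gamma\beta}{1-\beta}\in[1,\kappa].$$
For $t\in[0,\pi/2]$ and $j\in\mathbb N$, put $G=\cos t+i\kappa\sin t$, $H=\cos t+i\mu\sin t$, and $U_j=\sin(jt)/\sin t$, with $U_j=j$ at $t=0$. Define
$$\Phi_j^\pm(a,t)=a^2U_j^2|H|^2-4\sin^2(jt)|G|^2\pm4aU_j\cos(jt)\operatorname{Re}(e^{-it}\overline GH).$$
Call $a>0$ *feasible* if some probability measure $\rho$ on $[0,\pi/2]$ satisfies $\int\Phi_j^\pm(a,t)\,d\rho(t)\ge0$ for all $j$ and both signs. The threshold is
$$\Lambda(\beta,\gamma)=\inf\{a>0: a\text{ is feasible}\}.$$
As Appendix A.1 shows, $\Phi_j^\pm$ is the slack in the smoothness inequalities between iterates $j$ steps apart, when the gradient rotates by $2t$ per step and $f$ stays constant.

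## 3. Convergence of Quasi-Hyperbolic Momentum up to the Threshold

Let
$$\Omega=\{(a,\beta,\gamma):\beta\in[0,1),\ \gamma\in[0,1],\ 0\le a<\Lambda(\beta,\gamma)\},\qquad \omega_k=(\alpha_kL,\beta_k,\gamma_k).$$

**Theorem 1 (Convergence below the threshold).** *Assume (C1)–(C3). Suppose that all $\omega_k$ lie in a compact set $\mathcal C\subset\Omega$ and that $\sum_k\|\omega_{k+1}-\omega_k\|_1\le V<\infty$.*

(i) [Convergence Rate] *There is a constant $C$, depending only on $\mathcal C$ and $V$, such that for all $K\in\mathbb N$,*
$$\min_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le C\Big\{\Big(\Delta+\frac{\sigma^2}{L\underline b}\Big)A_K+L\sigma^2B_K\Big\}.$$

(ii) [Convergence] *If also*
$$\sum_k\alpha_k=\infty,\qquad\sum_k\frac{\alpha_k^2}{b_k}<\infty,\tag{1}$$
*then $\nabla f(x_k)\to0$ almost surely and $\mathbb E\|\nabla f(x_k)\|^2\to0$.*

If each of $\alpha_k,\beta_k,\gamma_k$ is monotone, in either direction, one can take $V=6$. Warm-up and finitely many restarts are also allowed. The next theorem shows that $\Lambda$ cannot be increased for any pair of weights.

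**Theorem 2 (Non-convergence above the threshold).** *Let $\alpha L>\Lambda(\beta,\gamma)$. There are a dimension $d$, a bounded $L$-smooth function $f$ on $\mathbb R^d$ with bounded gradient, and a point $x_0$ such that Algorithm 1, with constant parameters $(\alpha,\beta,\gamma)$ and exact gradients, satisfies $\inf_k\|\nabla f(x_k)\|>0$.*

**Proposition 3 (Value of the threshold).** *Let $\Lambda_0=\min\{4,2\kappa/\mu\}=\min\big\{4,\frac{2(1+\beta)}{1+\beta-2\gamma\beta}\big\}$.*

(i) *We always have $2\le\Lambda\le\Lambda_0$, and $\Lambda>2$ if $\gamma\beta>0$.*

(ii) *$\Lambda=\Lambda_0$ if $\mu\ge3/2$ or $\mu/\kappa\ge3/4$. In particular, this holds if $\gamma\le\max\{1/2,\beta\}$ or $\beta\le1/7$.*

(iii) *Let $\gamma=1$, $\beta>1/7$, and $\ell=2-\kappa^{-2}+\sqrt{(1-\kappa^{-2})(4-\kappa^{-2})}$. For every integer $N\ge2$,*
$$\ell\le\Lambda\le\ell+\frac{2(\kappa^2-1)}{\ell-2}\Big(\sin^2\frac\pi N-\frac{\ell-1}{2(\kappa^2-1)}\Big)^2.$$
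*Consequently, $\Lambda(\beta,1)=4-\frac94\kappa^{-2}+\mathcal O(\kappa^{-4})$ as $\beta\to1$.*

Below $2/L$, we can treat arbitrary schedules with explicit constants.

**Theorem 4 (Explicit bound below $2/L$).** *Assume (C1)–(C3) and $\alpha_k\le\alpha_{\max}<2/L$. Let $\theta_k=\gamma_k\beta_k$ satisfy $\bar\theta=\sup_k\theta_k<1$. Define*
$$\epsilon=1-\frac{\alpha_{\max}L}2,\qquad h_k=\frac{\alpha_kL}{1-\beta_k},\qquad p_k=\frac{\epsilon\theta_kh_k}{\epsilon+h_k},\qquad q_k=\frac{\theta_kh_k^2}{\epsilon+h_k},$$
$$D_K=\min\Big\{2L\sum_{k<K}\alpha_k\theta_k,\ \sum_{k<K}\big[(p_{k+1}-p_k)_++(q_{k+1}-q_k)_+\big]\Big\}.$$

(i) [Convergence Rate] *For all $K\in\mathbb N$,*
$$\min_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac2{\epsilon(1-\bar\theta)}\Big\{e^{3D_K}\Big(\Delta A_K+\frac{L\sigma^2}\epsilon B_K\Big)+(e^{3D_K}-1)\frac{\sigma^2A_K}{4L\underline b}\Big\}.$$

(ii) [Convergence] *If (1) holds and $\sup_KD_K<\infty$, then $\nabla f(x_k)\to0$ almost surely and in mean square.*

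The earlier hypothesis $\sum_k\gamma_k\beta_k<\infty$ implies $\sup_KD_K<\infty$. If $\alpha_k,\beta_k,\gamma_k$ are nonincreasing, then $D_K=0$. In that case the momentum term of Imaizumi and Iiduka disappears, while their coefficients of $A_K$ and $B_K$ are multiplied by $2$ and $4/\epsilon$.

**Corollary 5 (Rates for the schedulers).** *Assume (C1)–(C3) and use [Constant LR], [Cosine LR], or [Polynomial LR]. Use either [Constant Momentum] with $\alpha_{\max}L<\Lambda(\beta,\gamma)$ or [Step Decay Momentum] with $\alpha_{\max}L<2$. Then*
$$\min_{k<K}\mathbb E\|\nabla f(x_k)\|^2=\begin{cases}\mathcal O(1/K+\sigma^2/b)&\text{[Constant BS]},\\ \mathcal O(1/K)&\text{[Exponential BS]}.\end{cases}$$
*With [Constant LR] and [Exponential BS], $\nabla f(x_k)\to0$ almost surely and in mean square.*

## 4. Numerical Values

The table evaluates Proposition 3, using $N=49$ in the last row. For comparison, $2\kappa/\mu$ is the limit on $\alpha L$ for convex quadratics (Gitman et al., 2019).

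| Method | $\beta$ | $\gamma$ | Nonconvex threshold $\Lambda$ | Quadratic limit |
|---|---|---|---|---|
| SGD | any | $0$ | $2$ | $2$ |
| SNAG | $0.5$ | $0.5$ | $3$ | $3$ |
| SNAG | $0.9$ | $0.9$ | $4$ | $95/7$ |
| QHM | $0.9$ | $0.4$ | $190/59$ | $190/59$ |
| QHM | $0.999$ | $0.7$ | $4$ | $\approx6.66$ |
| NSHB | $0.9$ | $1$ | in $(3.99376,\,3.99377)$ | $38$ |

Thus, stability on quadratics can greatly overstate the learning rate that is safe on nonconvex functions.

## 5. Conclusion

With an increasing batch size, QHM needs neither decaying momentum nor bounded gradients, and its learning rate threshold is exactly $\Lambda(\beta,\gamma)/L$. Some questions remain open. The constant in Theorem 1 comes from a compactness argument and is not explicit. We do not treat the boundary $\alpha L=\Lambda$, and we have no closed form for $\Lambda$ at every pair of weights. Theorem 1 also excludes $\beta_k\to1$, a regime considered in the second theorem of Imaizumi and Iiduka.

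## References

- D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018. arXiv:1706.02235.
- D. Bertsekas and J. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 2000.
- I. Gitman, H. Lang, P. Zhang, and L. Xiao. Understanding the role of momentum in stochastic gradient methods. *NeurIPS*, 2019.
- B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Math. Program.*, 2025.
- K. Imaizumi and H. Iiduka. Both asymptotic and non-asymptotic convergence of quasi-hyperbolic momentum using increasing batch size. arXiv:2506.23544, 2025.
- R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu, and B. Zhang. Stability and last-iterate stationarity of stochastic momentum methods under local moment bounds. arXiv:2504.12601, 2025.
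- Y. Kondo and H. Iiduka. Accelerating SGDM via learning rate and batch size schedules: A Lyapunov-based analysis. *TMLR*, 2026.
- L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022.
- Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.
- J. Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.
- D. Pasechnyuk-Vilensky and M. Takáč. Two answers on heavy-ball dynamics. arXiv:2610.09912, 2026.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- M. Vidyasagar. Convergence of momentum-based optimization algorithms with time-varying parameters. arXiv:2506.11904, 2025.
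- Z. Wang and A. Yurtsever. Generalized stochastic gradient descent with momentum methods for smooth optimization. arXiv:2602.23444, 2026.
- B. Wen, X. Chen, and T. K. Pong. Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. *SIAM J. Optim.*, 2017.
- S. Zavriev and F. Kostyuk. Heavy-ball method in nonconvex optimization problems. *Comput. Math. Model.*, 1993.

## Appendix A

### A.1 Conventions and Cited Results

Replacing $(f,\alpha_k,\sigma)$ by $(f/L,\alpha_kL,\sigma/L)$ leaves the iterates unchanged, so we take $L=1$. Write $F=f-f_\star$ and
$$n_k=\hat g_k-g_k,\qquad s_k=\sigma^2/b_k,\qquad s=\sigma^2/\underline b,\qquad R_k=s+\max_{j\le k}\mathbb EF(x_j).$$
We use $\theta_k$ and $h_k$ from Theorem 4, so that $m_k=(1-\theta_k)\hat g_k+\theta_kd_{k-1}$.

For any nonnegative 1-smooth $F$, the descent lemma gives $\|\nabla F\|\le\varrho:=\sqrt{2F}$. It then gives $2F(y)\le(\varrho(x)+\|y-x\|)^2$, so $\varrho$ is 1-Lipschitz. By induction all second moments below are finite, and convexity of the squared norm gives
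$$\mathbb E\|\hat g_k\|^2,\quad \mathbb E\|d_k\|^2,\quad \mathbb E\|m_k\|^2\ \le\ 2R_k.\tag{2}$$

Define $I^\pm(u,g,g')=\|u\|^2-\|g'-g\|^2\mp2\langle g+g',u\rangle$. We use two published results.

**Fact A** (Wells' condition; Azagra et al., 2018, Section 3, Theorem 3.4). Every 1-smooth $F$ satisfies
$$\mp4\big(F(y)-F(x)\big)\le I^\pm\big(y-x,\nabla F(x),\nabla F(y)\big).\tag{3}$$
Conversely, suppose that values $F(x)$ and gradients $g(x)$, prescribed on any nonempty set $X\subset\mathbb R^d$, satisfy (3). Put
$$\Psi(z)=\tfrac12\|z\|^2+\inf_{x\in X}\{F(x)+\langle g(x),z-x\rangle+\tfrac12\|z-x\|^2\}.$$
Then $\operatorname{conv}\Psi-\frac12\|\cdot\|^2$ is 1-smooth and has these values and gradients. Here $\operatorname{conv}$ denotes the convex envelope.

**Fact B** (Robbins and Siegmund, 1971). Suppose that nonnegative adapted sequences satisfy $\mathbb E_kX_{k+1}\le X_k-Y_k+Z_k$ and $\sum_k\mathbb EZ_k<\infty$. Then, almost surely, $X_k$ converges and $\sum_kY_k<\infty$.

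For constant weights, the planar *wave*
$$d_k=e^{i(2k+1)t},\qquad g_k=e^{2ikt}G,\qquad m_k=e^{2ikt}H\tag{4}$$
satisfies $d_k=\beta d_{k-1}+(1-\beta)g_k$ and $m_k=(1-\gamma)g_k+\gamma d_k$. With $\zeta=e^{i(2k+j)t}$, we have
$$\sum_{l=0}^{j-1}m_{k+l}=\zeta e^{-it}U_jH,\qquad g_{k+j}+g_k=2\zeta\cos(jt)G,\qquad g_{k+j}-g_k=2i\zeta\sin(jt)G.$$
Hence, on this wave,
$$I^\pm\Big(-a\sum_{l=0}^{j-1}m_{k+l},\ g_k,\ g_{k+j}\Big)=\Phi_j^\pm(a,t).\tag{5}$$
The definition of $\Phi_j^\pm$ and $|H|\ge1$ also give, for $a>a'>0$,
$$\Phi_j^\pm(a,0)=a^2j^2\pm4aj,\qquad \frac{\Phi_j^\pm(a,t)}a-\frac{\Phi_j^\pm(a',t)}{a'}\ge(a-a')U_j^2.\tag{6}$$

### A.2 Lemmas

The first lemma lets us replace $F$ by a bounded function.

**Lemma 6.** *Let $F\ge0$ be 1-smooth and let $\varepsilon,\varrho_0>0$. There is a bounded, nonnegative, $(1+\varepsilon)$-smooth function $\tilde F$ with bounded gradient that has the same value and gradient as $F$ wherever $\varrho\le\varrho_0$.*

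*Proof.* Let $\chi(r)=\min\{1,(1+\varepsilon-\varepsilon r/\varrho_0)_+\}$ and $\tilde F(x)=\int_0^{F(x)}\chi(\sqrt{2u})\,du$. Then $\nabla\tilde F=\chi(\varrho)\nabla F$, and only the smoothness constant needs checking. Suppose $\varrho(x)\le\varrho(y)$. If $\chi(\varrho(x))=0$, both gradients vanish. Otherwise,
$$\|\nabla\tilde F(y)-\nabla\tilde F(x)\|\le\Big(\chi(\varrho(y))+\frac\varepsilon{\varrho_0}\varrho(x)\Big)\|y-x\|\le(1+\varepsilon)\|y-x\|,$$
because $\chi(\varrho(y))\le\chi(\varrho(x))\le1+\varepsilon-\varepsilon\varrho(x)/\varrho_0$. ∎

Next, we show that QHM below the threshold tolerates arbitrary square-summable errors.

**Lemma 7.** *Let $0<a<\Lambda(\beta,\gamma)$ and let $F\ge0$ be 1-smooth. Suppose that $d_{-1}=0$ and, for $k<K$,*
$$g_k=\nabla F(x_k),\quad d_k=\beta d_{k-1}+(1-\beta)g_k,\quad m_k=(1-\gamma)g_k+\gamma d_k,\quad x_{k+1}=x_k-am_k+e_k.$$
*Then, with $C$ depending only on $(a,\beta,\gamma)$,*
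$$F(x_K)+\sum_{k<K}\|g_k\|^2\le CS,\qquad S:=F(x_0)+\sum_{k<K}\|e_k\|^2.$$

*Proof.* **Reduction.** Fix $\varepsilon>0$ with $(1+\varepsilon)a<\Lambda$. Apply Lemma 6 with $\varrho_0>\max_{k\le K}\varrho(x_k)$, and replace $(F,a)$ by $(\tilde F/(1+\varepsilon),(1+\varepsilon)a)$. This preserves $x_0,\dots,x_K$. We may therefore assume that $F$ and $\nabla F$ are bounded, provided that $C$ does not depend on their bounds. Continue the recursion with $e_k=0$ for $k\ge K$. The sequence $d_k$ is then bounded.

**Multipliers.** The value $a$ is not feasible. By weak compactness of the probability measures on $[0,\pi/2]$, the constraints with $j\le J$ are already inconsistent for some $J$. The compact convex set of vectors $(\int\Phi_j^\pm\,d\rho)_{j\le J,\pm}$ thus misses the nonnegative orthant. Strict separation gives $\lambda_j^\pm\ge0$ with
$$\sum_{j\le J,\pm}\lambda_j^\pm\Phi_j^\pm(a,t)\le-1\qquad(0\le t\le\pi/2).\tag{7}$$
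Taking $t=0$ and using (6) shows that $w:=\sum_jj(\lambda_j^--\lambda_j^+)>0$.

For any two-sided sequence $(d_k)$, define $g_k=(d_k-\beta d_{k-1})/(1-\beta)$, $m_k=(1-\gamma)g_k+\gamma d_k$, and
$$Q_k=\sum_{j\le J,\pm}\lambda_j^\pm I^\pm\Big(-a\sum_{l=0}^{j-1}m_{k+l},g_k,g_{k+j}\Big)=\sum_{l,l'=-1}^Jc_{ll'}\langle d_{k+l},d_{k+l'}\rangle.$$
The real symmetric coefficients $c_{ll'}$ do not depend on $k$ or on the dimension. By (5) and (7), $\sum c_{ll'}\cos((l-l')\xi)\le-1$ for all $\xi\in[-\pi,\pi]$. Parseval's identity therefore gives, for every finitely supported sequence,
$$\sum_{k\in\mathbb Z}Q_k\le-\sum_{k\in\mathbb Z}\|d_k\|^2.\tag{8}$$

**Summation.** Return to the trajectory and put
$$\Pi_k=4\sum_{j\le J}(\lambda_j^--\lambda_j^+)\sum_{l=0}^{j-1}F(x_{k+l}).$$
Apply (3) to $(x_k,x_{k+j})$ with weights $\lambda_j^\pm$. Since $x_{k+j}-x_k=\sum_{l=0}^{j-1}(-am_{k+l}+e_{k+l})$, the result is $\Pi_{k+1}-\Pi_k\le Q_k$ plus terms that are quadratic in the errors or bilinear in the errors and $d_{k-1},\dots,d_{k+J}$. Summing and applying Young's inequality gives
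$$\Pi_N-\Pi_0\le\sum_{k=0}^{N-1}Q_k+\frac12\sum_{k=0}^{N+J-1}\|d_k\|^2+CS.$$
Apply (8) to the sequence that equals $d_k$ for $0\le k<N+J$ and is zero elsewhere. This leaves $Q_0,\dots,Q_{N-1}$ unchanged, and the other $Q_k$ involve only the two ends. Thus
$$\Pi_N+\frac12\sum_{k=0}^{N+J-1}\|d_k\|^2\le\Pi_0+C\sum_{k=0}^{J-1}\|d_k\|^2+CS+C\sum_{k=N-1}^{N+J-1}\|d_k\|^2.\tag{9}$$
We have $\|d_k\|,\|m_k\|\le\max_{j\le k}\varrho(x_j)$ and $\varrho(x_{k+1})\le\varrho(x_k)+a\|m_k\|+\|e_k\|$. Iterating $J$ times bounds the first two terms on the right of (9) by $CS$.

Since $\Pi_N$ and $d_k$ are bounded, (9) implies $\sum_k\|d_k\|^2<\infty$. Hence $d_k$, $g_k$, and $x_{k+1}-x_k$ tend to zero. The last term in (9) then vanishes as $N\to\infty$, and $\Pi_N=4wF(x_N)+o(1)$ has nonnegative lower limit. We conclude that $\sum_k\|d_k\|^2\le CS$, with $C$ independent of the bounds on $F$ and $\nabla F$. The same estimate follows for $g_k$, $m_k$, and $x_{k+1}-x_k$. Finally, the descent lemma gives
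$$F(x_K)\le F(x_0)+\sum_{k<K}\big(\tfrac12\|g_k\|^2+\|x_{k+1}-x_k\|^2\big)\le CS.\qquad∎$$

For smaller learning rates, we combine two known devices: a shifted iterate, as in Liu et al. (2020), and a kinetic energy, as in Zavriev and Kostyuk (1993) and Kondo and Iiduka (2026).

**Lemma 8.** *Consider Algorithm 1 with $\epsilon\in(0,1)$ and $\alpha_k\le2(1-\epsilon)$ for $k_0\le k<k_1$. Choose $\vartheta_k\in[0,\theta_k]$, and define $p_k,q_k$ as in Theorem 4 with $\vartheta_k$ in place of $\theta_k$. Put*
$$r_k=\alpha_k(\theta_k-\vartheta_k),\qquad\delta_k=2r_k+(p_{k+1}-p_k)_++(q_{k+1}-q_k)_+.$$
*Let $Y=\Delta+s/4$ if $k_0=0$, and $Y=3(1+q_{k_0})R_{k_0}$ otherwise. Then, with sums over $k_0\le k<k_1$,*
$$\mathbb EF(x_{k_1})+\frac\epsilon2\sum\alpha_k(1-\theta_k)\mathbb E\|g_k\|^2+\frac s4\le e^{3\sum\delta_k}\Big(Y+\frac1\epsilon\sum\alpha_k^2s_k\Big).$$

*Proof.* Define, backward from $\psi_{k_1}=0$,
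$$\psi_k'=\min\{\psi_{k+1},p_k\},\qquad\psi_k=\beta_k\psi'_k+(1-\beta_k)p_k.$$
Then $0\le\psi_k\le p_k\le\sqrt{q_k}$ and $0\le\psi_{k+1}-\psi_k'\le(p_{k+1}-p_k)_+$. Set
$$z_k=x_k-\psi_kd_{k-1},\qquad W_k=F(z_k)+\tfrac12q_k\|d_{k-1}\|^2.$$
Smoothness gives $\|g_k\|^2\le(\varrho(z_k)+\psi_k\|d_{k-1}\|)^2\le4W_k$.

**One step.** Drop the index $k$ and write $d_-=d_{k-1}$. Since $(1-\beta)(p+q)=\alpha\vartheta$, substitution gives $z_{k+1}=\tilde z+w$, where
$$\tilde z=z_k-\big[\alpha(1-\vartheta)+(1-\beta)\psi'\big]\hat g-(1-\beta)q\,d_-,\qquad w=r(\hat g-d_-)-(\psi_{k+1}-\psi')d_k.$$
We claim that $\tilde W=F(\tilde z)+\frac q2\|d_k\|^2$ satisfies
$$\mathbb E_k\tilde W\le W_k-\frac\epsilon2\alpha(1-\theta)\|g\|^2+\frac{\alpha^2s_k}\epsilon.\tag{10}$$
This is immediate if $\alpha=0$. Otherwise, define $\eta>0$ and $\tau\in[0,1)$ by writing $\tilde z=z_k-\eta((1-\tau)\hat g+\tau d_-)$. Comparing coefficients gives
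$$\eta=\alpha-(1-\beta)(p-\psi')\le\alpha,\qquad\eta(1-\tau)\ge\alpha(1-\theta),\qquad\eta\tau=(1-\beta)q=\alpha p/\epsilon.$$
Hence $\tau\le\theta\le\beta$ and $\psi\le p\le\epsilon\tau$. Also, $(1-\beta)^2q\le\alpha^2/\epsilon$.

Let $v=(1-\tau)g+\tau d_-$ and $y=g-d_-$, so that $g=v+\tau y$ and $d_-=v-(1-\tau)y$. The descent lemma, $1-\eta/2\ge\epsilon$, and $\|\nabla F(z_k)-g\|\le\epsilon\tau\|d_-\|$ give
$$\mathbb E_kF(\tilde z)\le F(z_k)-\eta\epsilon\|v\|^2-\eta\tau\langle y,v\rangle+\frac{\eta\epsilon}2\big(\|v\|^2+\tau\|d_-\|^2\big)+\frac{\alpha^2s_k}2.$$
From $d_k=d_-+(1-\beta)(y+n_k)$ and $1-\beta\le1-\tau$, we obtain
$$\frac q2\big(\mathbb E_k\|d_k\|^2-\|d_-\|^2\big)\le\eta\tau\langle y,v\rangle-\frac{\eta\tau(1-\tau)}2\|y\|^2+\frac{\alpha^2s_k}{2\epsilon}.$$
Adding these inequalities proves (10), because $\epsilon\le1$ and
$$\|v\|^2+\tau(1-\tau)\|y\|^2-\tau\|d_-\|^2=(1-\tau)\|g\|^2.$$

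**Induction.** Let $Y_{k_0}=Y$, $Y'_k=Y_k+\alpha_k^2s_k/\epsilon$, and $Y_{k+1}=e^{3\delta_k}Y_k'$. We prove
$$\mathbb EW_k+\frac\epsilon2\sum_{j=k_0}^{k-1}\alpha_j(1-\theta_j)\mathbb E\|g_j\|^2+\frac s4\le Y_k,\qquad\mathbb E\|d_{k-1}\|^2\le4Y_k.\tag{11}$$
If $k_0=0$, the initial case follows from $d_{-1}=0$. Otherwise, it follows from (2) and $W_k\le2F(x_k)+\frac32q_k\|d_{k-1}\|^2$.

Assume (11) at $k$. Then $\mathbb E\|\hat g_k\|^2\le4\mathbb EW_k+s\le4Y_k$, so $\mathbb E\|d_k\|^2\le4Y_k$. With $\lambda=2r_k+(p_{k+1}-p_k)_+$, Minkowski's inequality gives $\mathbb E\|w\|^2\le4\lambda^2Y_k$. If $\lambda=0$, then $w=0$. If $\lambda>0$, the descent lemma and $\|\nabla F\|^2\le2F$ give
$$F(\tilde z+w)\le(1+2\lambda)F(\tilde z)+\Big(\frac12+\frac1{4\lambda}\Big)\|w\|^2.$$
Since $\mathbb E\tilde W\le Y_k'$ by (10), in both cases
$$\mathbb EW_{k+1}-\mathbb E\tilde W\le\big(3\lambda+2\lambda^2+2(q_{k+1}-q_k)_+\big)Y_k'\le(e^{3\delta_k}-1)Y_k'.$$
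Together with (10), this proves (11) at $k+1$. The lemma follows from $W_{k_1}\ge F(x_{k_1})$. ∎

The last lemma adapts the standard excursion argument (Bertsekas and Tsitsiklis, 2000; Liu and Yuan, 2022).

**Lemma 9.** *Assume (1), $\sup_kR_k<\infty$, and $\sum_k\alpha_k\mathbb E\|g_k\|^2<\infty$. Suppose that $\sum_k\alpha_k\theta_k<\infty$ or that $(h_k\theta_k)$ has bounded variation. Then $g_k\to0$ in mean square and almost surely.*

*Proof.* First let $u_k\ge0$ be numbers with $\sum_k\alpha_ku_k^2<\infty$ and
$$|u_l-u_k|\le C\sum_{j=k}^{l-1}\alpha_j(1+u_j)+\varepsilon_k\quad(l\ge k),\qquad\varepsilon_k\to0.\tag{12}$$
Given $\eta>0$, let $l$ be the first index $l\ge k$ with $u_l\le\eta$. It exists because $\sum_k\alpha_k=\infty$. Then
$$u_k\le\eta+C(\eta^{-2}+\eta^{-1})\sum_{j\ge k}\alpha_ju_j^2+\varepsilon_k.$$
Hence $u_k\to0$. By (2) and $\|g_{k+1}-g_k\|\le\alpha_k\|m_k\|$, this applies to $u_k=(\mathbb E\|g_k\|^2)^{1/2}$ and proves mean-square convergence.

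For almost sure convergence, put $c_k=0$ if $\sum_k\alpha_k\theta_k<\infty$, and $c_k=h_k\theta_k$ otherwise. Then $(c_k)$ has bounded variation, and $r_k=\alpha_k\theta_k-(1-\beta_k)c_k\ge0$ is summable. With $y_k=c_kd_{k-1}$,
$$x_{k+1}-x_k=-\alpha_kg_k-\alpha_kn_k+(y_{k+1}-y_k)+w_k,\tag{13}$$
where $w_k=(c_k-c_{k+1})d_k+r_k(\hat g_k-d_{k-1})$. By (2), $\sum_k\mathbb E\|w_k\|<\infty$. By (1), the partial sums of $\sum_k\alpha_kn_k$ form an $L^2$-bounded martingale. Both series therefore converge almost surely.

We next show that $y_k\to0$, which needs proof only when $\sum_k\alpha_k\theta_k=\infty$. In that case $\bar c=\sup_kc_k<\infty$ forces $\sum_k(1-\beta_k)=\infty$. Moreover,
$$\mathbb E_k\|y_{k+1}\|^2\le\beta_k\|y_k\|^2+\bar c\,\alpha_k\|g_k\|^2+\alpha_k^2s_k+|c_{k+1}^2-c_k^2|\,\mathbb E_k\|d_k\|^2.$$
The last three terms have summable expectations. By Fact B, $\|y_k\|^2$ converges and $\sum_k(1-\beta_k)\|y_k\|^2<\infty$ almost surely, so the limit is zero.

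Summing (13) and using smoothness now gives (12) for $u_k=\|g_k\|$ almost surely. Since also $\sum_k\alpha_k\|g_k\|^2<\infty$ almost surely, $g_k\to0$. ∎

### A.3 Proof of Theorem 1

Choose $\bar a<\infty$ and $\bar\beta<1$ with $\mathcal C\subset[0,\bar a]\times[0,\bar\beta]\times[0,1]$. We claim that every $\omega=(a,\beta,\gamma)\in\mathcal C$ has a radius $\varepsilon_\omega>0$ and a constant $C_\omega$, depending only on $\omega$, $\mathcal C$, and $V$, with the following property. If $\|\omega_k-\omega\|_1\le\varepsilon_\omega$ for $k_0\le k<k_1$, then
$$\mathbb EF(x_{k_1})+\sum_{k=k_0}^{k_1-1}\alpha_k\mathbb E\|g_k\|^2\le C_\omega\Big(R_{k_0}+\sum_{k=k_0}^{k_1-1}\alpha_k^2s_k\Big).\tag{14}$$

*Case $a\le1$.* Take $\varepsilon_\omega=1/2$ and apply Lemma 8 with $\epsilon=1/4$ and $\vartheta_k=\theta_k$. On the box above, $p_k$ and $q_k$ are bounded Lipschitz functions of $\omega_k$. Thus $\sum\delta_k\le CV$. Since $1-\theta_k\ge1-\bar\beta$, (14) follows.

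*Case $a>1$.* Take $\varepsilon_\omega\le1/2$, so that $1/2\le\alpha_k\le\bar a$. Starting from $\bar d_{k_0-1}=0$, define
$$\bar d_k=\beta\bar d_{k-1}+(1-\beta)g_k,\qquad\bar m_k=(1-\gamma)g_k+\gamma\bar d_k,\qquad e_k=a\bar m_k-\alpha_km_k.$$
Then $x_{k+1}=x_k-a\bar m_k+e_k$, and
$$d_k-\bar d_k=\beta_k(d_{k-1}-\bar d_{k-1})+(\beta_k-\beta)(\bar d_{k-1}-g_k)+(1-\beta_k)n_k,$$
$$m_k-\bar m_k=(1-\gamma_k)n_k+\gamma_k(d_k-\bar d_k)+(\gamma_k-\gamma)(\bar d_k-g_k).$$
Let $|\cdot|_2$ be the $\ell^2$ norm over $k_0\le k<k_1$. Young's convolution inequality gives $|\bar d|_2,|\bar m|_2\le|g|_2$ and
$$|d-\bar d|_2\le(1-\bar\beta)^{-1}\big(\|d_{k_0-1}\|+2\varepsilon_\omega|g|_2+|n|_2\big).$$
Consequently, with $C'$ depending only on $\bar a$ and $\bar\beta$,
$$|e|_2^2\le C'\big(\|d_{k_0-1}\|^2+\varepsilon_\omega^2|g|_2^2+|n|_2^2\big).$$
Apply Lemma 7, with its constant $C$, to each sample path. If $CC'\varepsilon_\omega^2\le1/2$, the term $|g|_2^2$ is absorbed on the left. Taking expectations and using (2) and $s_k\le4\alpha_k^2s_k$ proves (14).

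Now cover $\mathcal C$ by finitely many open balls with centers $\omega$ and radii $\varepsilon_\omega/2$. Let $\varepsilon_0$ be the smallest of these radii and $C_0$ the largest corresponding constant. Group the indices $k$ according to the integer part of $\varepsilon_0^{-1}\sum_{j<k}\|\omega_{j+1}-\omega_j\|_1$. This gives at most $1+V/\varepsilon_0$ intervals. On each interval, all $\omega_k$ lie within $\varepsilon_\omega$ of one center $\omega$.

Thus (14) holds on every initial segment of each interval, and in particular $R_{k_1}\le(C_0+1)(R_{k_0}+\sum_{k=k_0}^{k_1-1}\alpha_k^2s_k)$. Iterating over the intervals yields
$$R_K+\sum_{k<K}\alpha_k\mathbb E\|g_k\|^2\le C(\mathcal C,V)\Big(\Delta+s+\sum_{k<K}\alpha_k^2s_k\Big).$$
Dividing by $\sum_{k<K}\alpha_k$ and undoing the scaling proves (i). The sequence $h_k\theta_k$ is a Lipschitz function of $\omega_k$, so it has bounded variation. Lemma 9 proves (ii). ∎

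### A.4 Proof of Theorem 2

**A finite mixture.** Choose $a'<a<\alpha$ with $a'$ feasible for a measure $\rho$. Proposition 3(i), proved independently below, gives $a>2$. By (6), $\int\Phi_j^\pm(a,t)\,d\rho\ge0$ for all $j$, with strict inequality for $j=1$. Also, $\Phi_j^\pm(a,0)>0$ for $j\ge2$. Hence, for a small $c>0$,
$$\int\Phi_j^\pm(a,t)\,d\rho+c\,\Phi_j^\pm(a,0)\ge0\qquad\text{for all }j\text{ and both signs}.\tag{15}$$
We have $\Phi_j^\pm(a,t)\ge-4\kappa^2(1+aj)$, while $\Phi_j^\pm(a,0)$ grows quadratically in $j$. Thus there is $J$ such that (15) holds for $j>J$ with *every* probability measure. By Carathéodory's theorem, we may replace $\rho$ by a finitely supported probability measure having the same integrals for $j\le J$. We obtain $t_1,\dots,t_N$ and $w_1,\dots,w_N>0$ with $\sum_lw_l\Phi_j^\pm(a,t_l)\ge0$ for all $j$ and both signs.

**A function.** In $\mathbb C^N$, let $d_k^*,g_k^*,m_k^*$ have as their $l$-th coordinates the wave (4) at $t_l$, multiplied by $\sqrt{w_l}$. Set $x_0^*=0$ and $x_{k+1}^*=x_k^*-am_k^*$. The norm $\Gamma=\|g_k^*\|$ is positive and independent of $k$.

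By (5), the values $0$ and gradients $g_k^*$ at the points $x_k^*$ satisfy (3). Adding the two signs shows that coinciding points receive the same gradient. Fact A gives a 1-smooth interpolant $f_0$. Its formula shows that $f_0\ge-\Gamma^2/2$, since $\frac12\|z\|^2-\Gamma^2/2$ is a convex minorant of $\Psi$.

Define $\varepsilon>0$ by $(1+2\varepsilon)a=\alpha$. Applying Lemma 6 to $f_0+\Gamma^2/2$ with $\varrho_0=\Gamma$ gives a bounded $(1+\varepsilon)$-smooth function $\tilde f$ with bounded gradient and $\nabla\tilde f(x_k^*)=g_k^*$.

**Zero initial momentum.** Put $g^\circ=d_0^*/(1-\beta)$ and $x^\circ=x_1^*+a(1-\gamma\beta)g^\circ$. Fix a $C^\infty$ function $\phi$ supported in the open unit ball of $\mathbb C^N\times\mathbb R$, with $\nabla\phi(0)=(g^\circ-\nabla\tilde f(x^\circ),0)$. For $T>0$ and $r=a(1-\gamma\beta)T$, let
$$\hat f(x,y)=\tilde f(x)+\int_y^\infty(T-|u|)_+\,du+r\,\phi\Big(\frac{x-x^\circ}r,\frac yr\Big).$$
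This function and its gradient are bounded. The first two terms together are $(1+\varepsilon)$-smooth, and the last has Hessian $\mathcal O(1/r)$. Hence $\hat f$ is $(1+2\varepsilon)$-smooth for large $T$.

Run QHM on $\hat f$ from $(x^\circ,0)$ with learning rate $a$ and $d_{-1}=0$. The first gradient is $(g^\circ,-T)$. The next iterate is therefore $(x_1^*,r)$, with buffer $(d_0^*,-(1-\beta)T)$. On $\{y\ge r\}$, the term involving $\phi$ vanishes and $\partial_y\hat f\le0$. By induction, for every $k\ge1$ the last coordinate is at least $r$ and the first block equals $x_k^*$. The gradient norm is therefore always at least $\min\{T,\Gamma\}$.

Finally, $f=\hat f/(1+2\varepsilon)$ is 1-smooth and produces the same iterates with learning rate $\alpha$. ∎

### A.5 Proof of Proposition 3

Write $\mathsf c=\cos t$, $\mathsf s=\sin t$, and $\nu=\mu^2+(\kappa-\mu)(\mu-1)\ge\mu^2$. Expansion gives $\operatorname{Re}(e^{-it}\overline GH)=\mathsf c(\mathsf c^2+\nu\mathsf s^2)$ and
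$$-\Phi_1^-(a,t)=a(4-a)\mathsf c^4+\Xi(a)\mathsf c^2\mathsf s^2+(4\kappa^2-a^2\mu^2)\mathsf s^4,\tag{16}$$
where $\Xi(a)=4+4a\nu-a^2(1+\mu^2)$. We use two tests, which are counterparts of Theorem 3.3 of Pasechnyuk-Vilensky and Takáč (2026).

*Lower test.* If $\Phi_1^-(a,t)\le0$ for all $t$, then $\Lambda\ge a$. Indeed, (6) gives $\Phi_1^-(a',t)<0$ for all $a'<a$ and all $t$.

*Upper test.* If $\Phi_1^-(a,t)\ge0$ at $t=0$ or at $t=\pi/N$ for an integer $N\ge2$, then $\Lambda\le a$. To see this, write $\Phi_j^\pm=U_j^2X\pm U_j\cos(jt)Z$, where $X$ and $Z\ge0$ do not depend on $j$. The hypothesis is $X\ge\mathsf cZ$. At these values of $t$, either $U_j=0$, or $|U_j|\ge1$ and $|\cos(jt)|\le\mathsf c$. Thus all $\Phi_j^\pm(a,t)\ge0$, and the point mass at $t$ makes $a$ feasible.

(i) The upper test at $t=0$ and $t=\pi/2$ gives $\Lambda\le\Lambda_0$. At $a=2$, the coefficients in (16) are $4$, $8\nu-4\mu^2>0$, and $4(\kappa^2-\mu^2)\ge0$. Hence $\Lambda\ge2$. If $\gamma\beta>0$, then $\kappa>\mu$, and all three coefficients stay positive for slightly larger $a$.

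(ii) By (16), it suffices to prove $\Xi(\Lambda_0)\ge0$. Let $r=\mu/\kappa$. If $r\le1/2$, the hypothesis gives $\mu\ge3/2$, and
$$\Xi(4)=16(\kappa-\mu)(\mu-1)-12\ge16\mu(\mu-1)-12\ge0.$$
If $r>1/2$, then $\Lambda_0=2/r$ and
$$\Xi(2/r)=4r^{-2}\big[(r+\mu)^2-2\mu-1\big].$$
For $\mu\ge3/2$, the bracket is at least $(\mu-\frac32)(\mu+\frac12)\ge0$. For $r\ge3/4$, it is at least $\mu^2-\frac\mu2-\frac7{16}>0$.

For the particular cases, note that $\mu-1=2\beta(1-\gamma)/(1-\beta)$ and $r=1-2\gamma\beta/(1+\beta)$. Suppose $\gamma\le\max\{1/2,\beta\}$. If $\beta\ge1/3$, then $\mu-1\ge\min\{\beta/(1-\beta),2\beta\}\ge1/2$. If $\beta<1/3$, then $\gamma\le1/2$ and $r\ge3/4$. Finally, $\beta\le1/7$ gives $r\ge3/4$ for every $\gamma$.

(iii) Here $\mu=\nu=1$. With $u=\sin^2t$,
$$-\Phi_1^-(a,t)=4a-a^2-4(a-1)u+4(\kappa^2-1)u^2.$$
The number $\ell$ solves $\ell(4-\ell)(\kappa^2-1)=(\ell-1)^2$, and $\ell>2$ because $\kappa^2>5/4$. Therefore
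$$\Phi_1^-(\ell,t)=-4(\kappa^2-1)(u-u_*)^2,\qquad u_*=\frac{\ell-1}{2(\kappa^2-1)}.$$
The lower test gives $\Lambda\ge\ell$. For $a\ge\ell$, we have $\partial_a\Phi_1^-=2a-4+4u\ge2(\ell-2)$. The upper test at $t=\pi/N$ now gives the stated upper bound.

As $\kappa\to\infty$, $u_*$ has order $\kappa^{-2}$, so some $N$ satisfies $|\sin^2(\pi/N)-u_*|=\mathcal O(\kappa^{-3})$. The two bounds then differ by $\mathcal O(\kappa^{-4})$, and expanding $\ell$ completes the proof. ∎

### A.6 Proof of Theorem 4

Apply Lemma 8 with $k_0=0$ and $k_1=K$. The choices $\vartheta_k\equiv0$ and $\vartheta_k\equiv\theta_k$ make $\sum_k\delta_k$ equal to the first and second entries in the definition of $D_K$, respectively. Hence
$$\mathbb EF(x_K)+\frac{\epsilon(1-\bar\theta)}2\sum_{k<K}\alpha_k\mathbb E\|g_k\|^2\le e^{3D_K}\Big(\Delta+\frac1\epsilon\sum_{k<K}\alpha_k^2s_k\Big)+(e^{3D_K}-1)\frac s4.$$
This proves (i).

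Under the hypotheses of (ii), the right side is bounded in $K$. Both sums defining $D_K$ are nondecreasing in $K$, so one of them is bounded. If it is the first, then $\sum_k\alpha_k\theta_k<\infty$. If it is the second, the nonnegative sequence $h_k\theta_k=p_k+q_k$ has finite upward variation and hence bounded variation. Lemma 9 applies in either case. ∎

### A.7 Proof of Corollary 5

For constant momentum, take $\mathcal C=[0,\alpha_{\max}L]\times\{(\beta,\gamma)\}$. For step decay, take $\mathcal C=[0,\alpha_{\max}L]\times[0,\beta_0]\times[0,1]$, which lies in $\Omega$ by Proposition 3(i). All schedules are monotone, so Theorem 1 applies with $V=6$ and a constant independent of the horizon.

Both $T_m$ and $\alpha'_m$ are nonincreasing. Chebyshev's sum inequality gives
$$\sum_{k<K}\alpha_k=\sum_{m<M}T_m\alpha_m'\ge\frac KM\sum_{m<M}\alpha'_m.$$
The average of $\alpha'_m$ is at least $\alpha_{\max}/2$ for [Cosine LR], by symmetry. It is at least $\alpha_{\max}/(P+1)$ for [Polynomial LR], by comparison with an integral. Thus $A_K=\mathcal O(1/K)$ for these schedules, as it is for [Constant LR].

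For [Constant BS], $B_K\le\alpha_{\max}/b$. For [Exponential BS],
$$\sum_{k<K}\frac1{b_k}\le\frac{T_0E\delta}{b_0(\delta-1)},$$
so $B_K=\mathcal O(1/K)$. With [Constant LR], this estimate also verifies (1). The assertions follow from Theorem 1. ∎
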